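# Partial-Target Flow Matching: Posterior Sufficiency from a Rank-Deficient Loss through Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Flow Matching is known to characterize posterior-sufficient encoders when every coordinate of the clean sample carries positive loss weight. This work asks what happens when the decoder sees all $d$ noisy coordinates but is scored on only $r$ fixed ones. For bounded data whose scored coordinates remain uncertain given the observation, it determines exactly which Gaussian paths preserve the characterization. The criterion is linear-algebraic: every unscored direction must be mapped to a nonzero scored direction by some combination of differences of the path's precision matrices. Exact counts follow. The smallest possible number of noise levels is $N=\lceil d/r\rceil$. Snapshots of a forward diffusion need $N+1$, and an arbitrarily small perturbation of the affine path attains this number. Almost every choice of $n$ levels works if and only if $n\ge N+d-r$. For one scored coordinate and $d=2^s+1$, a topological obstruction raises the minimum from $d$ to exactly $2d-1$ when the levels must tolerate perturbation. Without boundedness, the minimum is exactly $N+1$. In particular, a loss on a single scalar can force an encoder to preserve the entire joint posterior.

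## 1 Introduction

A generative loss constrains an encoder through the quantities its decoder must predict. Let $X\in\mathbb R^d$ be a clean sample, $C$ a stochastic observation, and $Z=E(C)$ a representation. Cao [1] shows that the encoder-dependent part of the clean-prediction risk vanishes exactly when $P(X\mid Z)=P(X\mid C)$, a property called *posterior sufficiency*. The multimodal version [1, Corollary 3.10] allows a general Gaussian path

$$X_t=A_tX+S_t\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d),\tag{1}$$

but assumes a positive-definite weight matrix. Every modality is then both an input and a target.

These two roles can be separated. Write $X=(U,V)\in\mathbb R^r\times\mathbb R^k$ with $d=r+k$ and $r,k\ge1$. Keep the joint noisy state as the input, and score only the prediction of $U$. The encoder-dependent risk becomes

$$\Delta_U(E)=\mathbb E\Big[w(t)\,\big\|\mathbb E[U\mid X_t,t,C]-\mathbb E[U\mid X_t,t,Z]\big\|^2\Big].\tag{2}$$

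Can this loss force the encoder to preserve the posterior of $V$, which is never predicted?

Under the affine path it cannot do so in general: if $(V,C)$ is independent of $U$, a constant encoder has zero gap. The answer changes when the noise is correlated across the two blocks. Knowledge of $V$ then helps to estimate the noise in $U$.

The analysis associates to each time the precision matrix, or *level*,

$$\Gamma_t=A_t^\top(S_tS_t^\top)^{-1}A_t .$$

Let $\mathcal L$ be the linear span of the differences of the levels used in training. The main theorem shows that (2) characterizes sufficiency for all bounded data with $U$ uncertain given $C$ if and only if

$$\text{for every }\delta\in\mathbb R^k\setminus\{0\},\text{ some }M\in\mathcal L\text{ maps }(0,\delta)\text{ to a nonzero vector of }\mathbb R^r\times\{0\}.\tag{T}$$

No density, smoothness, or genericity is assumed of the data.

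The difficulty is that the scored denoiser at one level determines the noisy density only up to a function of $k$ variables, and different levels leave different unknown functions. The proof compares them after complex exponential tilts that localize the data at finitely many points.

The contributions are:

- **Exact criterion.** Condition (T) is proved necessary and sufficient, for finite and infinite sets of levels.
- **Rank against levels.** The least number of levels is found for unrestricted designs, forward diffusions, and generic designs.
- **Cost of robustness.** For a scalar target, tolerance to perturbation can nearly double the number of levels.
- **Unbounded data.** The exact minimum is found without boundedness, and it is larger by one.

## 2 Related Work

**Flow Matching and sufficiency.** The closest result is [1], which treats $r=d$, where one level suffices. Its risk decomposition and Gaussian denoiser argument are the starting point here. Zero-Flow Encoders [2] certify sufficiency through a midpoint criterion. Zhai et al. [3] obtain posterior sufficiency from a flow loss that regresses the whole parameter vector. Afonso and Figueiredo [4] use anisotropic paths to steer a limited encoder toward chosen subspaces. In the present work, anisotropy makes the encoder retain coordinates that have zero loss weight.

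**Projected losses.** Sliced score matching [5] and Ambient Diffusion [6] score only a projection in each training example. Their identification results assume that the random projections together cover every direction. Here the projection is fixed. Recovery of a field from one of its components also occurs in data assimilation [7], where the governing equation supplies the coupling.

**Borrowed tools.** The localization step adapts the subharmonic-function approach to Titchmarsh's convolution theorem [8, Chapter 16]. The robustness bound uses Hopf's theorem on nonsingular bilinear maps [9]. Wang and Xu [10] used such maps to count measurements in generalized phase retrieval, and the last part of Theorem 3.3 follows that idea.

## 3 Posterior Sufficiency from Partial Targets

### 3.1 The path matters only through its levels

Assume that $t$, $\varepsilon$, and $(X,C)$ are independent. Assume also that, almost surely, $A_t$ and $S_t$ are invertible and $0<w(t)<\infty$. The projection argument of [1] gives

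$$\inf_D\mathbb E\big[w(t)\|D(X_t,t,Z)-U\|^2\big]=\mathbb E\big[w(t)\|U-\mathbb E[U\mid X_t,t,C]\|^2\big]+\Delta_U(E).$$

Every positive-semidefinite weight matrix of rank $r$ reduces to this setting by a linear change of coordinates.

The *design* $\mathcal G$ is the support of the law of $\Gamma_t$ within the positive-definite matrices, and $\mathcal L=\operatorname{span}(\mathcal G-\mathcal G)$. Whether $\Delta_U(E)$ vanishes depends on the path, time law, and weight only through $\mathcal G$ (Lemma A.1).

Call $(X,C)$ *nondegenerate* if, almost surely, $P(U\mid C)$ is not concentrated on an affine hyperplane of $\mathbb R^r$. For $r=1$, this says that the observation leaves $U$ uncertain. Some such condition is unavoidable: if $U$ is a function of $C$, the encoder $Z=U$ always has zero gap.

**Definition 3.1 (Identifying design).** A design *identifies* a pair $(X,C)$ if, for every encoder,

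$$\Delta_U(E)=0\iff P(X\mid Z)=P(X\mid C)\ \text{almost surely}.$$

It is *identifying* if it identifies every nondegenerate pair with $X$ bounded.

### 3.2 A linear-algebraic condition decides identification

Write the blocks of a symmetric matrix as

$$M=\begin{pmatrix}*&K_M^\top\\K_M&Q_M\end{pmatrix},\qquad K_M\in\mathbb R^{k\times r},\quad Q_M\in\mathbb R^{k\times k}.$$

Condition (T) fails at $\delta$ exactly when $Q_M\delta=0$ implies $K_M^\top\delta=0$ for $M\in\mathcal L$. This means that the linear map $M\mapsto K_M^\top\delta$ factors through $M\mapsto Q_M\delta$. Hence (T) fails if and only if there are $\delta\ne0$ and $B\in\mathbb R^{k\times r}$ with

$$\delta^\top(K_M+Q_MB)=0\qquad\text{for all }M\in\mathcal L.\tag{3}$$

**Theorem 3.2 (Partial-target sufficiency).** For every design,

$$\boxed{\ \mathcal G\text{ is identifying}\iff\text{(T) holds}.\ }$$

If (T) fails, there is a nondegenerate pair in which $X$ takes finitely many values, $C$ is a fair bit determined by $X$, and the constant encoder has zero gap.

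**Proof idea.** A solution of (3) yields the counterexample $V=BU+C\delta$, with suitable probabilities for $U$. The converse shows that every bounded counterexample has a limit satisfying the same equations.

Take two different posteriors with the same scored denoiser, and slice them at $r+1$ affinely independent values of $U$. Along a suitable sequence of complex tilts, the slices of the first posterior converge to point masses when tested against entire functions. The normalized difference of the posteriors converges to a finite difference or a derivative of these point masses, in a common direction. Comparing levels in the limit gives (3). Appendix B contains the proof.

### 3.3 Loss rank trades against the number of levels

Put $N=\lceil d/r\rceil$, so that $N-1=\lceil k/r\rceil$. Pad $I_k$ with zero columns and cut it into blocks $J_1,\dots,J_{N-1}\in\mathbb R^{k\times r}$. Define

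$$M_j=\begin{pmatrix}0&J_j^\top\\J_j&0\end{pmatrix}.$$

For any level $\Gamma_0$ and small $\eta>0$, the *shear design* is

$$\{\Gamma_0,\ \Gamma_0+\eta M_1,\ \dots,\ \Gamma_0+\eta M_{N-1}\}.\tag{4}$$

Snapshots of a Gaussian forward diffusion have a further property: their levels are ordered in the positive-semidefinite sense, because adding noise can only lower the precision.

**Theorem 3.3 (Exact level counts).**

1. An identifying design with $n$ levels exists if and only if $n\ge N$, that is, $nr\ge d$. The shear design attains the bound.
2. An identifying design containing two distinct levels $\Gamma\preceq\Gamma'$ has at least $N+1$ levels. A strictly increasing chain attains the bound.
3. Lebesgue-almost every $n$-tuple of levels is identifying if and only if $n\ge N+d-r$.
4. Let $r=1$, and let $n_*$ be the least $n$ for which the identifying $n$-tuples contain a nonempty open set. Then
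$$2^{\lceil\log_2d\rceil}+1\le n_*\le2d-1.$$
In particular, $n_*=2d-1$ when $d=2^s+1$.

The chain in part 2 can be taken from a path that runs from pure noise to clean data.

**Corollary 3.4 (A perturbed affine path).** Let $\gamma_t=t^2/(1-t)^2$ and $0<\eta<1/N$, and set

$$\Gamma_t=\gamma_tI+\eta\sum_{j=1}^{N-1}\frac{1-e^{-j\gamma_t}}{j}M_j,\qquad X_t=(1-t)\Gamma_t^{1/2}X+(1-t)\varepsilon.\tag{5}$$

The levels increase strictly with $t$. Any $N+1$ distinct times in $(0,1)$ form an identifying design, and no $N$ times do.

At $\eta=0$, Eq. (5) is the affine path $X_t=tX+(1-t)\varepsilon$, which is not identifying even when all times are used.

### 3.4 Unbounded data cost one more level

Call a law on $\mathbb R^r$ *non-lattice* if it is not concentrated on a translate of a proper closed subgroup. Every law with a density is non-lattice.

**Theorem 3.5 (Unbounded data).**

1. The shear design identifies every pair for which $P(U\mid C)$ is almost surely non-lattice.
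2. The least number of levels in a design that identifies every nondegenerate pair is exactly $N+1$.

Thus boundedness cannot be dropped from Theorem 3.2. The new obstruction is periodic: with discrete $U$ and Gaussian $V$, information can hide in a phase that all levels shift by multiples of $2\pi$.

## 4 Controlled Examples

The following examples are exact population calculations.

**Two dimensions reduce to collinearity.** For $r=k=1$, represent a level by the point $(Q,K)$. By (3), a design fails exactly when all its points lie on one nonvertical line.

| Levels | Identifying? | Reason |
|---|---|---|
| $\gamma I$ for all $\gamma>0$ | No | $B=0$ solves (3) |
| $I$ and $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ | Yes | Vertical line |
| $I$ and $\left(\begin{smallmatrix}1&1/2\\1/2&1+\eta\end{smallmatrix}\right)$, $\eta>0$ | No | $B=-1/(2\eta)$ solves (3) |
| $I\prec\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ | No | $B=-1/2$ solves (3) |
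| $I\prec\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)\prec5I$ | Yes | Not collinear |

**One coordinate constrains all of CrossGeom-4.** In the Euclidean version of the benchmark of [1], four independent factors load on mutually orthogonal directions of $\mathbb R^9$. Let the encoder observe modality B, which reveals $u_0,u_{AB},u_{BC}$. Score one coordinate of modality A with nonzero loading on the remaining factor $u_{AC}$.

Under the affine path, the factors remain independent given the noisy state, so an encoder that discards $u_{BC}$ has zero gap. Under the nine-level shear design, Theorem 3.5 applies because the scored coordinate has a conditional density. Every insufficient encoder then has positive gap.

## 5 Limitations

The results concern population zero sets. They give no rate relating a small gap to posterior error, and no guarantee for finite networks or optimization. No training experiments are reported.

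Condition (T) is a worst-case criterion, and a design that fails it may still identify particular distributions. For unbounded data, the minimum number of levels is determined but the successful designs are not classified. The number $n_*$ is only bracketed when $d-1$ is not a power of two.

The unscored block must still be present in the noisy training state. The partial decoder also does not directly supply a sampling field. For generation, a full decoder can be fitted to the frozen sufficient representation, after which the endpoint theorem of [1] applies under its assumptions.

## 6 Conclusion

Posterior sufficiency does not require every coordinate to be a prediction target. Variation of the noise correlation across levels can replace the missing loss weights, and (T) states exactly when it does so for bounded nondegenerate data. The resulting trade-off is $nr\ge d$. The known full-target theorem uses $d$ targets at one level, and the opposite extreme uses one target at $d$ levels.

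## Appendix A. Notation and Reduction to Slices

All spaces are standard Borel, and $X$ has a finite second moment. The dot product on $\mathbb C^k$ is bilinear, and $|\cdot|$ is the Euclidean norm. The *transform* of a compactly supported measure $\sigma$ is the entire function $\hat\sigma(z)=\int e^{z\cdot v}\sigma(dv)$. Write $\langle\sigma,\chi\rangle=\int\chi\,d\sigma$, and let $K_j,Q_j$ be the blocks of a level $\Gamma_j$.

For a law $\mu$ on $\mathbb R^d$ and $y=(a,b)\in\mathbb R^r\times\mathbb R^k$, put

$$F_\mu(y,\Gamma)=\int e^{y\cdot x-x^\top\Gamma x/2}\,\mu(dx).$$

Say that $\mu$ and $\nu$ *agree at* $\Gamma$ if $\nabla_a\log F_\mu(y,\Gamma)=\nabla_a\log F_\nu(y,\Gamma)$ for all $y$.

**Lemma A.1 (Zero gap).** The gap $\Delta_U(E)$ vanishes if and only if, for almost every $c$, the laws $\mu=P(X\mid C=c)$ and $\nu=P(X\mid Z=E(c))$ agree at every $\Gamma\in\mathcal G$.

*Proof.* The variable $Y=A_t^\top(S_tS_t^\top)^{-1}X_t$ is an invertible function of $X_t$, with law $\mathcal N(\Gamma_tX,\Gamma_t)$ given $(X,t)$. By Bayes' rule, the two conditional means in (2) are $\nabla_a\log F_\mu(Y,\Gamma_t)$ and $\nabla_a\log F_\nu(Y,\Gamma_t)$. Both are continuous in $(y,\Gamma)$, and $Y$ has a positive density given $(C,t)$. Tonelli's theorem gives the claim. ∎

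In particular, sufficient encoders always have zero gap. To prove identification, it is enough to show that agreement on $\mathcal G$ forces $\mu=\nu$.

**Lemma A.2 (Slices).** Suppose $\mu$ and $\nu$ agree at $\Gamma_0,\dots,\Gamma_m$. There are a set $\mathcal U$ with $\mu(U\in\mathcal U)=1$, nonzero finite positive measures $\mu_u,\nu_u$ for $u\in\mathcal U$, and positive continuous functions $h_j$ such that

$$\int e^{(b-K_ju)\cdot v-v^\top Q_jv/2}\,\nu_u(dv)=h_j(b)\int e^{(b-K_ju)\cdot v-v^\top Q_jv/2}\,\mu_u(dv)\tag{6}$$

for all $u\in\mathcal U$, $b\in\mathbb R^k$, and $j$. If $\mu$ and $\nu$ have compact support, so do these slices. If $h_0$ is constant, then $\mu=\nu$.

*Proof.* Agreement says that $F_\nu(\cdot,\Gamma_j)/F_\mu(\cdot,\Gamma_j)$ is a function $h_j(b)$. Disintegrate $\mu=\lambda(du)\mu_u(dv)$ and $\nu=\lambda(du)\nu_u(dv)$, where $\lambda$ is the sum of the two $U$-marginals. For fixed $b$, uniqueness of the Laplace transform in $a$ gives (6) for $\lambda$-almost every $u$. Taking rational $b$ and using continuity makes the exceptional set independent of $b$.

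Let $\mathcal U$ consist of the remaining $u$ with $\mu_u\ne0$. For these, (6) gives $\nu_u\ne0$. In the compact case, discard a further null set. Finally, if $h_0$ is constant, Laplace uniqueness makes $\nu$ a multiple of $\mu$, and both have mass one. ∎

## Appendix B. Proof of Partial-Target Sufficiency

Theorem 3.2 rests on three analytic lemmas. Write $\mathbb B_s$ for the ball of radius $s$ about the origin of $\mathbb C^k=\mathbb R^{2k}$.

**Lemma B.1 (A common point of slow growth).** Let $\phi_1,\dots,\phi_q$ be subharmonic on $\mathbb B_8$, with $\phi_i\le1$ and $\phi_i(0)\ge-1$. There are $\zeta_0\in\mathbb B_1$ and a constant $L$ depending only on $k,q$ such that, for all $i$ and $|\zeta|\le1$,

$$\phi_i(\zeta_0)\ge-L,\qquad\phi_i(\zeta_0+\zeta)\le\phi_i(\zeta_0)+L|\zeta|.$$

*Proof.* All bounds below depend only on $k,q$. The sub-mean-value inequality bounds $\phi_i$ in $L^1(\mathbb B_8)$. Testing against a cutoff then bounds the mass of the positive measure $\lambda_i=\Delta\phi_i|_{\mathbb B_6}$.

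By the Riesz decomposition, $\phi_i=\mathcal E*\lambda_i+H_i$ on $\mathbb B_6$, where $\mathcal E$ is the fundamental solution of the Laplacian and $H_i$ is harmonic. The function $H_i$ is bounded in $L^1(\mathbb B_6)$, so its gradient is bounded on $\mathbb B_3$.

The kernel $\mathcal E(x)$ is an increasing concave function of $|x|$, with derivative $c_k|x|^{1-2k}$. Therefore

$$\mathcal E*\lambda_i(\zeta_0+\zeta)\le\mathcal E*\lambda_i(\zeta_0)+|\zeta|\,I_i(\zeta_0),\qquad I_i(\zeta_0)=c_k\int|\zeta_0-x|^{1-2k}\lambda_i(dx).$$

By Tonelli's theorem, $I_i$ is bounded in $L^1(\mathbb B_1)$. Choose $\zeta_0$ at which $\sum_i(|\phi_i|+I_i)$ is at most its average over $\mathbb B_1$. ∎

**Lemma B.2 (Simultaneous localization).** Consider finitely many nonzero, finite, compactly supported measures on $\mathbb R^k$. Suppose all are positive except one, $\pi$, which is $\mathbb R^k$-valued. There are points $b_\ell\in\mathbb C^k$ and a constant $\Lambda\ge1$ such that each of their transforms $f$ satisfies $f(b_\ell)\ne0$ and

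$$\frac{|f(b_\ell+z)|}{|f(b_\ell)|}\le e^{\Lambda|z|},\qquad\frac{f(b_\ell+z)}{|f(b_\ell)|}\longrightarrow\xi_f\,e^{p_f\cdot z}.$$

The bound holds for all $z$ and $\ell$. The convergence is locally uniform, $|\xi_f|=1$, and the vector $p_f$ is real.

*Proof.* Normalize the total variations to one, and let the supports lie in the ball of radius $R$. Let $H_f(x)=\max v\cdot x$, with the maximum over the support of the measure. These convex functions have a common point of differentiability $\theta\ne0$. Put $p_f=\nabla H_f(\theta)$, so that $|p_f|\le R$ and $H_f(\theta)=p_f\cdot\theta$. The function

$$\varphi_f(z)=\log|f(z)|-p_f\cdot\operatorname{Re}z$$

is subharmonic. For every $s>0$, it satisfies

$$\varphi_f(z)\le H_f(\operatorname{Re}z)-p_f\cdot\operatorname{Re}z\le2R\,|z-s\theta|.\tag{7}$$

Fix an integer $\ell\ge1$. Differentiability and homogeneity give $\tau>0$ such that, with $T=\tau s$,

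$$\varphi_f(z)\le T/\ell\qquad\text{whenever }s>0\text{ and }|z-s\theta|\le9T.\tag{8}$$

Next, there are a real $\omega$ and arbitrarily large $s$ such that

$$\varphi_f(\omega+s\theta)\ge-T/\ell\qquad\text{for every }f.\tag{9}$$

For a positive measure, this holds for any $\omega$ and all large $s$, because $s^{-1}\log f(\omega+s\theta)\to H_f(\theta)$.

For $\pi$, the restriction to $\{v:v\cdot\theta>H_{\hat\pi}(\theta)-\tau/\ell\}$ is nonzero. Some component $\pi'$ and some real $\omega$ therefore give this half-space nonzero mass under $e^{\omega\cdot v}\pi'$. The image $\sigma$ of that measure under $v\mapsto v\cdot\theta$ has $\max\operatorname{supp}\sigma>H_{\hat\pi}(\theta)-\tau/\ell$. Now (9) follows from the classical identity

$$\limsup_{s\to+\infty}s^{-1}\log|\hat\sigma(s)|=\max\operatorname{supp}\sigma .$$

To verify its nontrivial direction, suppose $e^{-cs}\hat\sigma(s)$ is bounded for $s\ge0$. Phragmén–Lindelöf in two quadrants bounds $e^{-cz}\hat\sigma(z)$ on the right half-plane. Paley–Wiener–Schwartz then places the support of $\sigma$ in $(-\infty,c]$.

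Choose $s$ satisfying (9) with $T\ge\max(|\omega|,\ell)$. By (8) and (9), Lemma B.1 applies to the functions $\zeta\mapsto(\ell/T)\varphi_f(\omega+s\theta+T\zeta)$. It yields $b_\ell$ with $|b_\ell-s\theta|\le2T$, $\varphi_f(b_\ell)\ge-LT/\ell$, and

$$\varphi_f(b_\ell+z)-\varphi_f(b_\ell)\le L|z|/\ell\qquad(|z|\le T).\tag{10}$$

For $|z|\ge T$, Eq. (7) bounds the same difference by $2R(2T+|z|)+LT\le(6R+L)|z|$. This proves the growth bound with $\Lambda=7R+L+1$.

By Montel's theorem, the functions $e^{-p_f\cdot z}f(b_\ell+z)/|f(b_\ell)|$ converge along a common subsequence. By (10), each limit is entire and bounded by one. It has norm one at the origin, so Liouville's theorem makes it a constant $\xi_f$ of norm one. ∎

**Lemma B.3 (Division and integration preserve growth bounds).** Let $f,f_*,\Omega,g$ be entire on $\mathbb C$, with $f(0)=1$ and $|f|,|f_*|,|\Omega|\le e^{\Lambda|\zeta|}$ for some $\Lambda\ge1$. Suppose

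$$g(\zeta)=f_*(\zeta)\int_0^\zeta\frac{\Omega}{f^2}$$

whenever the segment $[0,\zeta]$ contains no zero of $f$. Then $|g(\zeta)|\le e^{162\Lambda|\zeta|}$.

*Proof.* Fix $s>0$. Let $z_1,\dots,z_q$ be the zeros of $f$ in $|\zeta|\le2s$, with multiplicity. Jensen's formula gives $q\log2\le4\Lambda s$.

Put $f_1=f/\prod_j(1-\zeta/z_j)$. Each factor has modulus at least one on $|\zeta|=4s$, so $|f_1|\le e^{4\Lambda s}$ in that disc. Harnack's inequality for $4\Lambda s-\log|f_1|$ on $|\zeta|<2s$ gives $|f_1|\ge e^{-8\Lambda s}$ on $|\zeta|\le s$.

On the ray of angle $\vartheta$, one has $|1-\zeta/z_j|\ge|\sin(\vartheta-\arg z_j)|$. Hence, for almost every $\vartheta$,

$$|g(se^{i\vartheta})|\le e^{19\Lambda s}\prod_j|\sin(\vartheta-\arg z_j)|^{-2}.$$

The mean of $\log|\sin|$ is $-\log2$, so the mean of $\log^+|g|$ on $|\zeta|=s$ is at most $27\Lambda s$. The Poisson inequality gives $\log^+|g|\le81\Lambda s$ on $|\zeta|=s/2$. ∎

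**Proof of Theorem 3.2: (T) is sufficient.** Choose $\Gamma_0,\dots,\Gamma_m\in\mathcal G$ whose differences span $\mathcal L$. Let $\mu,\nu$ be compactly supported laws that agree at these levels, with the $U$-marginal of $\mu$ not concentrated on a hyperplane. By Lemmas A.1 and A.2, it is enough to show that a nonconstant $h_0$ produces a solution of (3).

*Step 1: a bilinear identity.* Choose affinely independent $u_0,\dots,u_r\in\mathcal U$. Define

$$\alpha_i=e^{-(K_0u_i)\cdot v-v^\top Q_0v/2}\mu_{u_i},\qquad\beta_i=e^{-(K_0u_i)\cdot v-v^\top Q_0v/2}\nu_{u_i},$$

with transforms $f_i$ and $g_i$. By (6) and analytic continuation, $g_i=hf_i$ off the zeros of $f_0$, where $h=g_0/f_0$ extends $h_0$.

For $M=\Gamma_j-\Gamma_0$, put $\chi_i(v)=e^{-(K_Mu_i)\cdot v-v^\top Q_Mv/2}$. Eliminating $h_j$ from (6) gives

$$\langle\beta_i,e^{b\cdot v}\chi_i\rangle\,\langle\alpha_0,e^{b\cdot v}\chi_0\rangle=\langle\alpha_i,e^{b\cdot v}\chi_i\rangle\,\langle\beta_0,e^{b\cdot v}\chi_0\rangle.\tag{11}$$

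Both sides are entire, so (11) holds for all $b\in\mathbb C^k$.

*Step 2: localization.* Since $h$ is nonconstant,

$$\Omega=f_0\nabla g_0-g_0\nabla f_0=f_0^2\nabla h$$

is not identically zero. It is the transform of the compactly supported vector measure $\alpha_0*(v\beta_0)-\beta_0*(v\alpha_0)$. Apply Lemma B.2 to $f_0,\dots,f_r,\Omega$. It gives real vectors $v_i,p$ and a unit vector $\xi\in\mathbb C^k$ with

$$f_{i,\ell}(z):=\frac{f_i(b_\ell+z)}{f_i(b_\ell)}\to e^{v_i\cdot z},\qquad\Omega_\ell(z):=\frac{\Omega(b_\ell+z)}{|\Omega(b_\ell)|}\to\xi e^{p\cdot z}.$$

All these functions are bounded by $e^{\Lambda|z|}$. None of the choices depends on $M$.

Put $c_\ell=|\Omega(b_\ell)|/f_0(b_\ell)^2$, and define the complex measures

$$\alpha_{i,\ell}=\frac{e^{b_\ell\cdot v}\alpha_i}{f_i(b_\ell)},\qquad\beta_{i,\ell}=\frac{e^{b_\ell\cdot v}\,(\beta_i-h(b_\ell)\alpha_i)}{c_\ell f_i(b_\ell)}.$$

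Subtracting the same term from both sides of (11) and rescaling gives

$$\langle\beta_{i,\ell},\chi_i\rangle\langle\alpha_{0,\ell},\chi_0\rangle=\langle\alpha_{i,\ell},\chi_i\rangle\langle\beta_{0,\ell},\chi_0\rangle.\tag{12}$$

The transform of $\alpha_{i,\ell}$ is $f_{i,\ell}$. Whenever $f_{0,\ell}$ has no zero on $[0,z]$,

$$\hat\beta_{i,\ell}(z)=f_{i,\ell}(z)\,\frac{h(b_\ell+z)-h(b_\ell)}{c_\ell}=f_{i,\ell}(z)\int_0^1\frac{z\cdot\Omega_\ell(sz)}{f_{0,\ell}(sz)^2}\,ds.$$

Lemma B.3, applied on each complex line through the origin, gives $|\hat\beta_{i,\ell}(z)|\le e^{162\Lambda|z|}$.

On any fixed ball, $f_{0,\ell}$ is eventually free of zeros. Hence $\hat\beta_{i,\ell}\to e^{v_i\cdot z}\psi(z)$ locally uniformly, where

$$\psi(0)=0,\qquad\nabla\psi(z)=\xi e^{\delta_*\cdot z},\qquad\delta_*=p-2v_0\in\mathbb R^k.$$

If $\delta_*=0$, then $\psi(z)=\xi\cdot z$. Otherwise, symmetry of the Hessian forces $\xi=\kappa\delta_*$ with $\kappa\ne0$, and $\psi(z)=\kappa(e^{\delta_*\cdot z}-1)$.

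*Step 3: passage to the limit.* Suppose compactly supported measures $\sigma_\ell$ have locally uniformly convergent transforms, all bounded by $e^{\Lambda'|z|}$. Cauchy's estimates give $|\partial^\gamma\hat\sigma_\ell(0)|\le(e\Lambda')^{|\gamma|}$ for every multi-index $\gamma$. For an entire function $\chi=\sum_\gamma\chi_\gamma v^\gamma$, dominated convergence therefore permits a termwise limit in

$$\langle\sigma_\ell,\chi\rangle=\sum_\gamma\chi_\gamma\,\partial^\gamma\hat\sigma_\ell(0).$$

It follows that $\langle\alpha_{i,\ell},\chi_i\rangle\to\chi_i(v_i)>0$ and

$$\frac{\langle\beta_{i,\ell},\chi_i\rangle}{\langle\alpha_{i,\ell},\chi_i\rangle}\longrightarrow\begin{cases}-\xi\cdot(K_Mu_i+Q_Mv_i),&\delta_*=0,\\[3pt]\kappa\left(e^{-\delta_*\cdot(K_Mu_i+Q_Mv_i)-\delta_*^\top Q_M\delta_*/2}-1\right),&\delta_*\ne0.\end{cases}$$

By (12), this limit does not depend on $i$. In the first case, let $\delta$ be a nonzero vector among $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. In the second, let $\delta=\delta_*$ and use injectivity of the real exponential. In both cases,

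$$\delta^\top\big(K_M(u_i-u_0)+Q_M(v_i-v_0)\big)=0$$

for all $i$ and all $M=\Gamma_j-\Gamma_0$. The matrix $B$ defined by $B(u_i-u_0)=v_i-v_0$ then satisfies (3). ∎

**Proof of Theorem 3.2: (T) is necessary.** Let $(\delta,B)$ solve (3). The vector $\lambda^\top=\delta^\top(K_\Gamma+Q_\Gamma B)$ is the same for all $\Gamma\in\mathcal G$. Let $C$ be uniform on $\{0,1\}$, and set

$$P(U=u\mid C=c)\propto e^{c\lambda\cdot u}\quad\text{on }\{0,e_1,\dots,e_r\},\qquad V=BU+C\delta .$$

This pair is nondegenerate, and $X$ determines $C$. For $\bar u=(u,Bu)$ and $x=\bar u+c(0,\delta)$,

$$x^\top\Gamma x=\bar u^\top\Gamma\bar u+2c\,\lambda\cdot u+c^2\delta^\top Q_\Gamma\delta .$$

At every level, therefore, $P(U=u\mid Y=y,C=c)\propto e^{y\cdot\bar u-\bar u^\top\Gamma\bar u/2}$. This does not depend on $c$, so the constant encoder has zero gap. ∎

## Appendix C. Proof of the Level Counts

Let $m=n-1$, and let $\tilde K_j,\tilde Q_j$ be the blocks of $\Gamma_j-\Gamma_0$. By Theorem 3.2, the design fails exactly when

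$$\delta^\top(\tilde K_j+\tilde Q_jB)=0,\qquad j=1,\dots,m,\tag{13}$$

has a solution with $\delta\ne0$.

**Proof of Theorem 3.3(1).** If $n<N$, then $mr<k$. With $B=0$, Eq. (13) imposes fewer than $k$ linear conditions on $\delta$, so it has a nonzero solution. Conversely, $M_j(0,\delta)=(J_j^\top\delta,0)$, and some $J_j^\top\delta$ is nonzero when $\delta\ne0$. Thus (T) holds whenever $\mathcal L$ contains every $M_j$. ∎

**Proof of Theorem 3.3(2) and Corollary 3.4.** Suppose $\Gamma_1-\Gamma_0\succeq0$. Then the range of $\tilde K_1$ lies in the range of $\tilde Q_1$, so some $B$ has $\tilde K_1+\tilde Q_1B=0$. The remaining equations impose $(n-2)r$ conditions on $\delta$. Identification requires $(n-2)r\ge k$, which is $n\ge N+1$.

For the path (5), the bound $\|M_j\|\le1$ gives

$$\frac{d\Gamma}{d\gamma}=I+\eta\sum_je^{-j\gamma}M_j\succ0 .$$

By repeated use of Rolle's theorem, a nontrivial linear combination of $1,\gamma,e^{-\gamma},\dots,e^{-(N-1)\gamma}$ has at most $N$ real zeros. At $N+1$ distinct times, the coefficient vectors of $\Gamma_t$ with respect to $I,M_1,\dots,M_{N-1}$ are therefore affinely independent. Hence $\mathcal L$ contains every $M_j$. ∎

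**Proof of Theorem 3.3(3).** The inequality $n\ge N+k$ is equivalent to $mr\ge kr+k$. Let $\mathcal D$ be the vector space of arrays $(\tilde K_j,\tilde Q_j)_{j\le m}$. The map from $n$-tuples of symmetric matrices to $\mathcal D$ is linear and onto. Every array arises from positive-definite levels, because a large multiple of $I$ can be added to all of them.

For fixed $([\delta],B)\in\mathbb{RP}^{k-1}\times\mathbb R^{k\times r}$, Eq. (13) imposes $mr$ independent linear conditions on $\mathcal D$. The failing arrays are thus a smooth image of a manifold of dimension $\dim\mathcal D-mr+kr+k-1$. They form a null set when $mr\ge kr+k$.

Suppose instead that $mr\le kr+k-1$. For $j\le\min(m,k)$, take $\tilde K_j=0$ and a symmetric $\tilde Q_j$ with $\tilde Q_je_1=e_j$. For $k<j\le m$, take $\tilde Q_j=0$, and let the columns of all these $\tilde K_j$ be distinct vectors among $e_2,\dots,e_k$. This is possible because $(m-k)r\le k-1$.

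Then $(\delta,B)=(e_1,0)$ solves (13), and the derivative

$$(\dot\delta,\dot B)\mapsto\big(\dot\delta^\top\tilde K_j+e_1^\top\tilde Q_j\dot B\big)_{j\le m}$$

is onto. By the implicit function theorem, all nearby arrays also fail. ∎

**Proof of Theorem 3.3(4).** Consider the bilinear map

$$\mathsf b:\mathbb R^k\times\mathbb R^d\to\mathbb R^m,\qquad\mathsf b(\delta,(u,v))=\big(\delta^\top(\tilde K_ju+\tilde Q_jv)\big)_{j\le m}.$$

Call it *nonsingular* if it vanishes only when one of its two arguments is zero. Nonsingularity excludes (13), and it is an open condition by compactness.

Conversely, suppose $\mathsf b(\delta,(u,v))=0$ with both arguments nonzero. If $u\ne0$, then $B=v/u$ solves (13). If $u=0$, choose a symmetric $S$ with $\delta^\top Sv=1$, and replace each $\tilde Q_j$ by $\tilde Q_j-\eta(\delta^\top\tilde K_j)S$. The perturbed design fails with $B=v/\eta$, for arbitrarily small $\eta$. Hence the interior of the set of identifying tuples consists exactly of those with $\mathsf b$ nonsingular.

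Hopf's theorem [9] states that a nonsingular bilinear map $\mathbb R^k\times\mathbb R^d\to\mathbb R^m$ can exist only if $(x+y)^m=0$ in $\mathbb F_2[x,y]/(x^k,y^d)$. Put $q=2^{\lceil\log_2d\rceil}$. All coefficients of $(x+y)^{q-1}$ are odd, and its monomial $x^{q/2-1}y^{q/2}$ survives because $k\ge q/2$ and $d>q/2$. Therefore $m\ge q$.

For the upper bound, identify $(u,v)$ with the polynomial $v_1+v_2z+\dots+v_kz^{k-1}+uz^k$. The coefficients of $z^0,\dots,z^{2k-1}$ in a product of two such polynomials are symmetric bilinear forms. Use their matrices as the differences $\Gamma_j-\Gamma_0$. Then $\mathsf b$ is polynomial multiplication, which is nonsingular, and $n=2k+1=2d-1$. ∎

## Appendix D. Proofs for Unbounded Data

**Proof of Theorem 3.5(1).** For the shear design, $Q_j=Q_0$ and $K_j=K_0+\eta J_j$. Comparing (6) at levels $j$ and $0$ gives

$$h_j(b)=h_0(b-\eta J_ju)\qquad\text{for all }u\in\mathcal U .$$

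The periods of $h_0$ form a closed subgroup $\Pi$ of $\mathbb R^k$, which therefore contains $\eta J_j(u-u')$ for all $u,u'\in\mathcal U$. The closed subgroup $\{x\in\mathbb R^r:\eta J_jx\in\Pi\}$ contains a translate of $\mathcal U$. By the non-lattice assumption, it equals $\mathbb R^r$. The ranges of the $J_j$ span $\mathbb R^k$, so $h_0$ is constant, and Lemma A.2 gives $\mu=\nu$. ∎

**Proof of Theorem 3.5(2).** For the upper bound, add the level $\Gamma_0+\eta\sum_j\theta_jM_j$ to (4), with $1,\theta_1,\dots,\theta_{N-1}$ rationally independent and $\eta$ small. Fix $u,u'\in\mathcal U$. By the preceding argument, the closed subgroup

$$\Big\{s\in\mathbb R^{N-1}:\ \eta\sum_js_jJ_j(u-u')\in\Pi\Big\}$$

contains $\mathbb Z^{N-1}$ and $\theta$. By Kronecker's theorem these generate a dense subgroup, so the displayed set is all of $\mathbb R^{N-1}$. The differences $u-u'$ span $\mathbb R^r$ by nondegeneracy. Hence $\Pi=\mathbb R^k$ and $\mu=\nu$.

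For the lower bound, take any levels $\Gamma_0,\dots,\Gamma_{N-1}$, with repetition allowed, and put $R_j=(I+Q_j)^{-1}K_j$. Since $(N-2)r<k$, some $\omega\ne0$ satisfies $(R_j-R_0)^\top\omega=0$ for $2\le j\le N-1$. Choose affinely independent $u_0,\dots,u_r$ with $\omega^\top(R_1-R_0)u_i\in2\pi\mathbb Z$.

Let $U$ be uniform on these points, and let $V\sim\mathcal N(0,I_k)$ be independent of $U$. Define $C\in\{-1,1\}$ by

$$P(C=c\mid X)=\tfrac12\Big(1+c\cos\big(\omega\cdot(V+R_0U)\big)\Big).$$

This pair is nondegenerate, and $C$ is not independent of $X$. Given $U=u_i$ and $Y=(a,b)$ at level $j$,

$$V\sim\mathcal N\big((I+Q_j)^{-1}b-R_ju_i,\ (I+Q_j)^{-1}\big).$$

The conditional law of $\omega\cdot(V+R_0u_i)$ modulo $2\pi$ therefore does not depend on $i$. Thus $C$ and $U$ are conditionally independent given $Y$ at every level. The constant encoder has zero gap and is not sufficient. ∎
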